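# Settling-Time Limits of Quiescent Networked Pose Observers under Imperfect Visibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a network of $n$ cameras can estimate the averaged pose of a static 3D target when an unknown subset of the cameras sees nothing. Hatanaka, Nishi and Fujita (2012) showed that the ultimate accuracy of the networked visual motion observer survives the presence of such cameras. We show that they impose a speed limit on every *quiescent* observer. This means an observer that is differentiable at a rest state and stays there, whichever cameras see the target, while the measurements confirm its estimate. On every connected undirected graph, such an observer needs order $\min\{n,\sqrt{n\log(1/\varepsilon)}\}$ communication rounds to guarantee a relative averaging level $\varepsilon\le1/3$ for all visibility sets, regardless of its gains and memory. We derive this from a finer, graph-dependent bound. For $\varepsilon\le1/n$ and unrestricted memory and message size, that bound is attained within a constant factor on every tree and within a logarithmic factor on every graph. In contrast, the graph diameter plus one round suffices when visibility is perfect or is announced.

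## 1. Introduction

A visual sensor network covers a wide scene because its cameras look at different places. For the same reason, a given target is usually hidden from many of them, and the hidden cameras are not known when the estimator is designed.

Fujita et al. (2007) introduced the visual motion observer for a single camera. Hatanaka and Fujita (2013) coupled such observers to estimate an average of inconsistent target poses. Hatanaka, Nishi and Fujita (2012), cited below as HNF, admitted blind cameras. To avoid switching tasks with the situation, they let a blind camera drop its visual feedback term and otherwise behave like the rest. They proved that the averaging guarantee for perfect visibility persists after some finite time, which they did not estimate.

Several ways to improve such a mechanism are now known. Gradient tracking addresses the bias of distributed gradient flows on Lie groups (Kraisler et al., 2023). Olshevsky and Tsitsiklis (2010) proved a worst-case lower bound of order $n^2$ for smooth averaging rules with one scalar state per node, but additional memory circumvents it (Olshevsky, 2017). Other methods transmit a weight that records how much information a node holds (Kempe et al., 2003; Kamal et al., 2013). We ask how far one can get with memory and gain design alone, without such a record of visibility.

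In this paper, we answer the question for the class of quiescent observers, which contains the HNF mechanism and allows arbitrary memory and time-varying nonlinear laws. For a static target and the worst visibility set, we bound the settling time from below by a graph parameter. For accuracy levels $\varepsilon\le1/n$, we construct observers that meet the bound within a constant factor on trees, and within a factor logarithmic in the diameter on all graphs. On the complete graph with $\varepsilon=1/n$, the optimal time has order $\sqrt{n\log n}$, whereas two rounds suffice under perfect visibility.

The proofs reduce estimation to polynomial approximation of the Boolean NOR function. The degree needed for that approximation is classical (Nisan and Szegedy, 1994; Buhrman et al., 1999), and together with our reduction it settles the complete graph. On other graphs, a monomial must be charged for the size of a tree joining its variables. To our knowledge, both the reduction and the characterization of this cost on trees are new.

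We use several earlier ideas. Linearizing a smooth averaging rule goes back to Olshevsky and Tsitsiklis (2010). The link between polynomial approximation and concentration appears in Bogdanov et al. (2019) and Anshu and Metger (2023). Our upper bounds adapt the square-root speedup of random walks (Szegedy, 2004; Belovs, 2013) and a series truncation of Sherstov (2013). Related graph-dependent bounds for quantum search, including the starfish example below, are due to Aaronson and Ambainis (2005).

## 2. Problem Statement

### 2.1 Situation under Consideration

There are $n\ge3$ static cameras $\mathcal V=\{1,\dots,n\}$ and a static target. The cameras in $\mathcal V_f\subseteq\mathcal V$ see the target, and $\delta\in\{0,1\}^{\mathcal V}$ is the indicator of $\mathcal V_f$. Camera $j\in\mathcal V_f$ has access to the pose $g_j=(p_j,R_j)\in SE(3)$ consistent with its image. As in HNF, relative camera poses are known, so we express all poses in one common frame.

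Poses are identified with their homogeneous matrices and measured in the Frobenius norm. The letters $c,C$ denote positive absolute constants.

### 2.2 Communication Model

**Assumption 1.** The communication graph $G$ on $\mathcal V$ is undirected, connected and constant in time.

Let $\mathcal N_i$ be the neighbor set of $i$ and $D$ the diameter. Fix any root $i_0\in\mathcal V$.

For $U\subseteq\mathcal V$, let $\partial U$ consist of the cameras in $U$ having a neighbor outside $U$. A family $\mathcal U$ of nonempty subsets of $\mathcal V\setminus\{i_0\}$ is a *moat system* if the sets $\partial U$, $U\in\mathcal U$, are pairwise disjoint. The name comes from Steiner tree duality. For an integer $L\ge1$, define

$$\Lambda_L:=\max_{\mathcal U,\,\mu}\ \sum_{U\in\mathcal U}\min\{1,\sqrt{\mu(U)}\},\tag{1}$$

where $\mathcal U$ ranges over moat systems and $\mu$ over nonnegative weights on $\mathcal V$ of total mass at most $L$. Singletons with equal weights give

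$$\Lambda_L\ge\min\{n-1,\sqrt{(n-1)L}\}.\tag{2}$$

If $G$ is a tree, let $\mathcal T_v$ consist of $v$ and its descendants. For $v\ne i_0$ we have $\partial\mathcal T_v=\{v\}$, and hence

$$K_L:=\max_\mu\sum_{v\ne i_0}\min\{1,\sqrt{\mu(\mathcal T_v)}\}\le\Lambda_L.\tag{3}$$

Computing $K_L$ is a concave maximization over a simplex.

### 2.3 Average on SE(3)

The pose to be estimated is the mean used in HNF,

$$g^*=(p^*,R^*):=\arg\min_{g\in SE(3)}\sum_{j\in\mathcal V_f}\|g-g_j\|^2.$$

**Assumption 2.** The set $\mathcal V_f$ is nonempty and constant in time, and $\operatorname{tr}(I_3-R^{*T}R_j)<1/2$ for all $j\in\mathcal V_f$.

The inequality corresponds to the condition $\beta>0$ in the main theorem of HNF. We need it only for the upper bounds.

## 3. Quiescent Networked Observers

### 3.1 Review of Previous Works

In the common frame, the HNF observer is

$$\dot{\bar g}_i=\bar g_i\hat u_i,\qquad u_i=\delta_ik_eE_R(\bar g_i^{-1}g_i)+k_s\sum_{j\in\mathcal N_i}E_R(\bar g_i^{-1}\bar g_j),\tag{4}$$

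where $k_e,k_s>0$ and $E_R(p,R)=(p,\frac12(R-R^T)^\vee)$.

If all estimates and measurements equal one pose, then (4) does not move, whatever $\delta$ is. A camera whose image confirms the estimate thus acts exactly like a blind camera. We retain only this feature and differentiability.

### 3.2 Quiescent Observers under Imperfect Visibility

Camera $i$ holds a state $z_i$ in a manifold of any finite dimension. In rounds $t=0,1,\dots$, it executes

$$z_i(t+1)=\Phi^{\delta_i}_{i,t}\big((z_j(t))_{j\in\mathcal N_i\cup\{i\}},\,g_i\big),\qquad \bar g_i(t)=h_{i,t}(z_i(t))\in SE(3),\tag{5}$$

where $\Phi^0_{i,t}$ ignores $g_i$. The maps may be designed with full knowledge of $G$ and the required accuracy.

**Definition 1.** The observer (5) is *quiescent* if each pose $g_0$ has a rest state $(z_i^0)_{i\in\mathcal V}$ such that, for all $i$ and $t$:

1. $h_{i,t}(z_i^0)=g_0$.
2. Both $\Phi^0_{i,t}$ and $\Phi^1_{i,t}$ return $z_i^0$ when the states are at rest and $g_i=g_0$.
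3. These three maps are differentiable at those points.

The observer starts at the rest state of a common prior pose $g_0$, such as the previous pose of the target.

The sampled version $\bar g_i(t+1)=\bar g_i(t)\exp(\tau\hat u_i)$ of (4) is quiescent. So are its extensions by integrators or momentum terms that are driven by the errors in (4) and initialized at zero.

In continuous time, we replace $z_i(t+1)$ by $\dot z_i$. Both vector fields must then vanish at the rest state and be continuously differentiable near it. Such an observer has *gain at most* $\kappa$ if, in some fixed norms on the tangent spaces at the $z_i^0$, the following hold at rest for all $i$, $t$ and $\delta_i$:

$$\sum_j\|\partial\Phi^{\delta_i}_{i,t}/\partial z_j\|\le\kappa,\qquad\|\partial\Phi^1_{i,t}/\partial g_i\|\le\kappa,\qquad\|\partial h_{i,t}/\partial z_i\|\le1.$$

For (4) we may take $\kappa=k_e+2k_s\max_i|\mathcal N_i|$.

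## 4. Settling Performance

### 4.1 Definition of Settling Time

**Definition 2.** An observer *achieves level $\varepsilon$ by time $T$* if, for every prior $g_0$ and all data satisfying Assumption 2,

$$\frac1n\sum_{i\in\mathcal V}\|\bar g_i(t)-g^*\|^2\le\frac{\varepsilon}{|\mathcal V_f|}\sum_{j\in\mathcal V_f}\|g_j-g_0\|^2\qquad\forall t\ge T.\tag{6}$$

We denote by $T^*(\varepsilon)$ the least such $T$ over all quiescent observers (5).

For $g_0=g^*$, the right side of (6) is $\varepsilon(\rho_p+2\rho_R)/|\mathcal V_f|$ in the notation of HNF. For other priors it is larger, which allows for the initial error.

If $\mathcal V_f$ were known in advance, flooding the matrices $g_j-g_0$ would give $g^*$ exactly in $D+1$ rounds with a quiescent observer. Flooding the bits $\delta_j$ as well does the same for unknown $\mathcal V_f$, but violates quiescence.

### 4.2 Settling Performance Analysis

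For $S\subseteq\mathcal V$, let $\ell(S)$ be the least number of cameras other than $i_0$ in a connected set containing $S\cup\{i_0\}$. Let $\mathcal P_t$ be the space of functions on $\{0,1\}^{\mathcal V}$ spanned by the monomials $\prod_{v\in S}\delta_v$ with $\ell(S)\le t$. For $0<\eta<1$, let $d(\eta)$ be the least integer $t\ge0$ for which some $q\in\mathcal P_t$ satisfies

$$q(0)=1,\qquad|q(\delta)|\le\eta\quad\forall\delta\ne0.\tag{7}$$

Since $\ell$ is monotone and subadditive, $\mathcal P_s\mathcal P_t\subseteq\mathcal P_{s+t}$, and so

$$d(\eta^j)\le j\,d(\eta),\qquad j=1,2,\dots\tag{8}$$

Also $d(\eta)\ge D/2$, because $q$ depends on every variable.

**Lemma 1.** Under Assumptions 1 and 2, for $0<\varepsilon\le1/3$,

$$\tfrac13\,d(\sqrt\varepsilon)\le T^*(\varepsilon)\le10\,d\big(\sqrt\varepsilon/(3n)\big).$$

*Proof.* See Appendix A.

**Lemma 2.** Under Assumption 1, $d(e^{-L})\ge\Lambda_L/10$.

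*Proof.* See Appendix B.

**Lemma 3.** Under Assumption 1, $d(e^{-L})\le204\,\Lambda_L\log_2(2D)$. If $G$ is a tree, then $d(e^{-L})\le51K_L$.

*Proof.* See Appendix C.

These lemmas give the main result.

**Theorem 1.** Under Assumptions 1 and 2, let $0<\varepsilon\le1/3$ and $L=\lceil\ln(1/\varepsilon)\rceil$.

1. $T^*(\varepsilon)\ge\Lambda_L/120$.
2. If $\varepsilon\le1/n$, then $T^*(\varepsilon)\le C\Lambda_L\log_2(2D)$.
3. If $\varepsilon\le1/n$ and $G$ is a tree, then $K_L/120\le T^*(\varepsilon)\le CK_L$.

*Proof.* Since $(\sqrt\varepsilon)^4\le e^{-L}$, Lemma 1 and (8) give $T^*\ge d(e^{-L})/12$. If $\varepsilon\le1/n$, then $\sqrt\varepsilon/(3n)\ge\varepsilon^{5/2}\ge e^{-3L}$, so $T^*\le30\,d(e^{-L})$. Now apply Lemmas 2 and 3 and (3). ∎

**Corollary 1.** In the setting of Theorem 1,

$$c\min\{n,\sqrt{nL}\}\le T^*(\varepsilon)\le C\min\{n,\sqrt{nDL}\},$$

where the upper bound assumes $\varepsilon\le1/n$.

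*Proof.* The lower bound follows from (2). For the upper bound, use only the links of a breadth-first spanning tree. Its depth is at most $D$, so $K_L\le(n\sum_{v\ne i_0}\mu(\mathcal T_v))^{1/2}\le\sqrt{nDL}$. Also $K_L<n$. ∎

The obstruction is that a quiescent observer cannot tell, to first order, whether a correction comes from one camera or from many. It must in effect approximate division by $|\mathcal V_f|$ with a polynomial in $\delta$. Each round can multiply a signal by only one further visibility bit.

The limit persists in continuous time, where the observer (4) falls well short of it.

**Theorem 2.** In the setting of Theorem 1, suppose that a continuous-time quiescent observer with gain at most $\kappa$ achieves level $\varepsilon$ by time $T$. Then

$$\kappa T\ge c\Lambda_L-CL.$$

If the observer is (4) and $\lambda_2$ is the algebraic connectivity of $G$, then also

$$k_sT\ge\frac{n(1-\sqrt\varepsilon)^2}{\lambda_2\sqrt\varepsilon}.$$

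*Proof.* See Appendix D.

**Remark 1.** The lower bounds use (6) only for one prior and for data arbitrarily close to it, so they cover observers with merely local guarantees. The bound in Theorem 1 already holds for pure translations, or for rotations about one axis. Up to a constant, it also holds if (6) is required only when $|\mathcal V_f|\ge2$ and the measurements disagree, as in HNF (Appendix A.3). The proof does not cover nondifferentiable laws, or criteria with a fixed absolute tolerance.

**Remark 2.** The observers behind the upper bounds are time-varying, and their memory and messages may be exponentially large. Their purpose is to show how little the lower bound can be raised within Definition 1.

## 5. Evaluation through Examples

Let $e^{-n}\le\varepsilon\le1/n$, so that $L\le n$. The table gives orders of magnitude. Its middle column is the optimal time when visibility is perfect or announced.

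| Network | $D$ | $T^*(\varepsilon)$ |
|---|---|---|
| Complete graph or star | $1$ | $\sqrt{nL}$ |
| Starfish | $D$ | $\min\{n,\sqrt{nDL}\}$ |
| Quadtree with relays | $\sqrt n$ | $\sqrt{nL}\,\log(2n/L)$ |
| Cubic grid | $n^{1/3}$ | $\sqrt{nL}$ |
| Square grid | $\sqrt n$ | between $\sqrt{nL}$ and $\sqrt{nL\log n}$ |

The first row and the lower bounds for the grids follow from Corollary 1.

*Starfish.* Join $b\ge2$ paths of length $D/2$ at the root. Mass $L/b$ on each tip gives $K_L\ge(n-1)\min\{1,\sqrt{L/b}\}$. This attains the upper bound of Corollary 1.

*Quadtree with relays.* Take a complete 4-ary tree of height $h$. For $0\le j<h$, replace each of the $4^{h-j}$ links between heights $j$ and $j+1$ by a path of length $2^j$. Then $n$ has order $4^h$. By concavity, equal weights on the leaves maximize the contribution of every level to (3), so

$$K_L=\sum_{j<h}\min\{4^h2^{-j},\,2^h\sqrt L\}.$$

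The delays caused by the different scales therefore add up.

*Cubic grid.* In (12) below, $N_j=O(n8^{-j})$. The resulting geometric sum is $O(\sqrt{nL})$.

*Square grid.* In Lemma 4 below, let $H$ consist of the border and every $b$-th row and column, where $b=\lceil\sqrt{n/L}\rceil$. Then $|H|=O(\sqrt{nL})$, and $O(L)$ cells remain as blocks. Unit conductances give $\Gamma=O(b^2)$. The standard resistance estimate in $\mathbb Z^2$ gives $\varrho=O(\log 2b)$ (Lyons and Peres, 2016, Chapter 2).

For comparison, the cubic grid has $\lambda_2=O(n^{-2/3})$. By Theorem 2, the observer (4) needs $k_sT\ge c\,n^{5/3}/\sqrt\varepsilon$ there, however its gains are tuned.

## 6. Conclusion

We have shown that blind cameras impose a delay that no choice of gains or memory removes from a quiescent observer. For a static target and $\varepsilon\le1/n$, the optimal settling time is determined up to a constant on trees and up to a logarithm on general graphs. An observer with a faster worst-case guarantee must leave this class, for instance by transmitting visibility flags or information weights. We have not closed the logarithmic gap, even for the square grid, or determined what is attainable with small memory.

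## Appendix A. Proof of Lemma 1

### A.1 From an Observer to a Polynomial

Suppose that a quiescent observer achieves level $\varepsilon$ by time $T$. Take a smooth curve $g(s)$ in $SE(3)$ with $g(0)=g_0$ and $\|g'(0)\|=1$. Let every viewing camera measure $g(s)$, so that $g^*=g(s)$.

For $s=0$, the trajectory is the same rest state for every $\delta$. By the chain rule, $\zeta_i(t):=\partial_sz_i(t)|_{s=0}$ exists and satisfies

$$\zeta_i(t+1)=\sum_{j\in\mathcal N_i\cup\{i\}}\big((1-\delta_i)A^0_{ij,t}+\delta_iA^1_{ij,t}\big)\zeta_j(t)+\delta_ib_{i,t},\qquad\zeta_i(0)=0.\tag{9}$$

The coefficients $A^0,A^1,b$ do not depend on $\delta$. By induction, $\zeta_i(t)$ is a polynomial in $\delta$ without constant term. The variables of each monomial lie in a connected set of at most $t$ cameras that contains $i$.

Put $y_i(\delta):=\langle\partial_s\bar g_i(T)|_{s=0},\,g'(0)\rangle$, which is a fixed linear function of $\zeta_i(T)$. Dividing (6) by $s^2$ and letting $s\to0$ gives

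$$\frac1n\sum_i(1-y_i(\delta))^2\le\varepsilon\qquad\forall\delta\ne0.\tag{10}$$

Thus $q:=1-\frac1n\sum_iy_i$ satisfies (7) with $\eta=\sqrt\varepsilon$. Joining each connected set to the root shows that $q\in\mathcal P_{T+D}$.

Now take two cameras at distance $D$. One of them, say $u$, is at distance at least $D/2$ from at least half of all cameras. If $T\le D/2$ and $\mathcal V_f=\{u\}$, those cameras have $y_i=0$, contradicting (10). Hence $D<2T$ and $d(\sqrt\varepsilon)\le3T$.

### A.2 From a Polynomial to an Observer

Let $\eta=\sqrt\varepsilon/(3n)$ and $t=d(\eta)$, and let $q\in\mathcal P_t$ satisfy (7). Write $m=|\mathcal V_f|$.

For a uniformly random ordering $\pi$ of $\mathcal V$, let $\delta^{\pi,j}$ retain the entries of $\delta$ that strictly precede $j$ and set the others to zero. Define the deterministic polynomials

$$w_j(\delta):=\delta_j\,\mathbb E_\pi\,q(\delta^{\pi,j})\in\mathcal P_{t+D}.$$

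For $j\in\mathcal V_f$, the event $\delta^{\pi,j}=0$ means that $j$ comes first among the viewing cameras. It has probability $1/m$, so $|w_j-1/m|\le\eta$.

Set $M=g_0+\sum_{j\in\mathcal V_f}w_j(g_j-g_0)$ and $\bar M=\frac1m\sum_{j\in\mathcal V_f}g_j$. By the Cauchy–Schwarz inequality,

$$\|M-\bar M\|^2\le\frac{\eta^2n^2}{m}\sum_{j\in\mathcal V_f}\|g_j-g_0\|^2.\tag{11}$$

The network computes $M$ as follows. Every camera stores $g_0$. For each monomial of $w_j$, with variable set $S\ni j$, camera $j$ launches a copy of $\delta_j(g_j-g_0)$. The copy follows a fixed walk through $S$ to $i_0$, and each $v\in S$ multiplies it by $\delta_v$. Traversing a tree on a smallest connected set containing $S\cup\{i_0\}$ gives such a walk with at most $2\ell(S)$ steps.

All copies travel simultaneously. The root adds them with their coefficients and broadcasts the sum. This takes at most $2(t+D)+D+2\le10t$ rounds. Each camera outputs $g_0$ until then, and afterwards a point of $SE(3)$ nearest to $M$.

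This observer is quiescent. At rest all its registers other than $g_0$ vanish, its updates are affine, and the nearest-point map is smooth near $SE(3)$.

It remains to bound the effect of the projection. Let $X,\bar X$ be the upper-left $3\times3$ blocks of $M,\bar M$, and let $R$ be a rotation nearest to $X$. Optimality of $R^*$ makes $Z=R^{*T}\bar X$ symmetric. Assumption 2 says that the angle of each $R^{*T}R_j$ has cosine above $3/4$, so $Z\succeq\frac34I_3$. The symmetric part of $I_3-R^{*T}R$ is positive semidefinite with trace $\frac12\|R-R^*\|^2$. Therefore

$$\tfrac38\|R-R^*\|^2\le\operatorname{tr}\big(Z(I_3-R^{*T}R)\big)=\langle\bar X,R^*-R\rangle\le\langle\bar X-X,R^*-R\rangle.$$

The last step uses $\langle X,R\rangle\ge\langle X,R^*\rangle$. Hence $\|R-R^*\|\le\frac83\|X-\bar X\|$.

The projection leaves the position unchanged, and the position of $\bar M$ is $p^*$. So $\|\bar g_i-g^*\|\le3\|M-\bar M\|$, and (11) gives (6). ∎

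### A.3 The Variant in Remark 1

Suppose that (6) is known only when $|\mathcal V_f|\ge2$ and the measurements disagree in both position and orientation. Linearize along curves $g_j(s)$ whose velocities differ in both parts. The resulting inequality is continuous in these velocities, so it also holds for equal velocities. Thus (10) holds whenever $|\mathcal V_f|\ge2$. Taking $\mathcal V_f$ to consist of $u$ and a neighbor gives $D<2T+2$.

By Sekanina (1960), the vertices of a connected graph with $n\ge3$ have a cyclic order in which each $v$ is within distance 3 of its successor $\sigma(v)$. Substitute $\max\{\delta_v,\delta_{\sigma(v)}\}$ for $\delta_v$ in $q$. Every nonzero pattern then becomes one with at least two ones, so (7) holds. Since

$$\ell(S\cup\sigma(S))\le\ell(S)+3|S|\le4\ell(S)+3$$

and $T\ge1$, we obtain $d(\sqrt\varepsilon)\le CT$.

## Appendix B. Proof of Lemma 2

Let $q\in\mathcal P_t$ satisfy (7) with $\eta=e^{-L}$. Let $\mathcal U,\mu$ attain (1). We may assume $\mu_v\le1$, since truncating the weights at 1 does not change the objective. Discard the sets of zero mass.

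Let $\mathbb P$ be the uniform law on $\xi\in\{-1,1\}^{\mathcal V}$. Let $\mathbb Q$ be the product law under which $\xi_v$ has mean $b_v:=\sqrt{\mu_v}$. We construct a function whose mean under $\mathbb Q$ is large, and then use $q$ to bound that mean.

*Step 1: a test function.* For $U\in\mathcal U$ and $v\in U$, set

$$a_v=\frac{b_v}{\max\{\sqrt{\mu(U)},\,\mu(U)\}},\qquad f_U(\xi)=\sin\Big(\sum_{v\in U}a_v\xi_v\Big).$$

Then $\sum_Ua_v^2\le1$ and $\sum_Ua_vb_v=x_U:=\min\{1,\sqrt{\mu(U)}\}$.

The mean $\mathbb E_{\mathbb Q}f_U$ is the imaginary part of $\prod_U(\cos a_v+\mathrm ib_v\sin a_v)$. This product has modulus at least $\prod_U\cos a_v\ge1-\frac12\sum_Ua_v^2\ge\frac12$, and argument $\sum_U\arctan(b_v\tan a_v)$. For $a,b\in[0,1]$, concavity of $\arctan$ and convexity of $\tan$ give

$$ab\le\arctan(b\tan a)\le ab\tan1.$$

Since $\tan1<\pi/2$, the argument lies in $[x_U,\pi/2]$. Hence $\mathbb E_{\mathbb Q}f_U\ge\frac12\sin x_U\ge0.4\,x_U$.

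The sum $F=\sum_Uf_U$ is thus an odd function with $\mathbb E_{\mathbb Q}F\ge0.4\,\Lambda_L$.

Let $\xi^S$ denote $\xi$ with the signs in $S$ reversed. A connected set that contains $i_0$ and meets $U$ must contain a point of $\partial U$. These boundaries are disjoint and omit $i_0$, so $S$ meets at most $\ell(S)$ members of $\mathcal U$. It follows that

$$|F(\xi)-F(\xi^S)|\le2\ell(S).$$

*Step 2: concentration under $\mathbb P$.* For an integer $j\ge1$, expand

$$q(\delta)^j=\sum_Sc_S\prod_{v\in S}(1-2\delta_v).$$

Since $q^j\in\mathcal P_{jt}$ and $\ell$ is monotone, only sets with $\ell(S)\le jt$ occur.

Define $(\mathcal Af)(\xi)=\sum_Sc_Sf(\xi^S)$ on $L^2(\mathbb P)$. The functions $\prod_{v:\delta_v=1}\xi_v$ form an orthonormal eigenbasis of $\mathcal A$, with eigenvalues $q(\delta)^j$. By (7), $\mathcal A$ is within operator norm $e^{-jL}$ of the projection onto constants.

Let $E=\{F>jt\}$. Since $F$ is odd, $-E=\{F<-jt\}$, and this set has the same probability. By Step 1, no reversal with $\ell(S)\le jt$ carries a point of $E$ into $-E$. Hence $\langle\mathbf 1_E,\mathcal A\mathbf 1_{-E}\rangle=0$, which gives $\mathbb P(E)^2\le e^{-jL}\,\mathbb P(E)$. Thus

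$$\mathbb P(F>jt)\le e^{-jL}.$$

*Step 3: change of measure.* We have $\mathbb E_{\mathbb P}[(d\mathbb Q/d\mathbb P)^2]=\prod_v(1+\mu_v)\le e^L$. The Cauchy–Schwarz inequality gives $\mathbb Q(F>jt)\le e^{-(j-1)L/2}$. Therefore

$$0.4\,\Lambda_L\le\mathbb E_{\mathbb Q}F\le t+t\sum_{j\ge1}e^{-(j-1)/2}\le4t.\qquad∎$$

## Appendix C. Proof of Lemma 3

We use two standard facts on electrical networks (Lyons and Peres, 2016, Chapter 2). Effective resistance $r_{\rm eff}$ is a metric. Moreover, every real function $f$ satisfies $(f(x)-f(y))^2\le r_{\rm eff}(x,y)\,\mathcal E(f)$, where $\mathcal E(f)=\sum_{\text{edges }uv}c_{uv}(f(u)-f(v))^2$ and the $c_{uv}$ are the conductances.

**Lemma 4.** Let $H\ni i_0$ be connected, and partition $\mathcal V\setminus H$ into nonempty blocks $B_1,\dots,B_\nu$. Let $G_a$ be the graph induced on $H\cup B_a$, with $H$ contracted to one node and loops removed. Suppose that each $G_a$ is connected and has positive conductances of total at most $\Gamma$, under which every node has effective resistance at most $\varrho$ to $H$. Then

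$$d(e^{-L})\le|H|-1+10(\nu+2L)\sqrt{\varrho\Gamma}.$$

*Proof.* If $H=\mathcal V$, take $q=\prod_v(1-\delta_v)$. Otherwise fix a block. Applying the resistance inequality to the graph distance from $H$ shows that every node of $G_a$ is within distance $\sqrt{\varrho\Gamma}$ of $H$. In particular, $\varrho\Gamma\ge1$.

Let $P$ be the random walk operator on $G_a$ with holding probability $1/2$, and let $\omega$ be its stationary law. On $L^2(\omega)$, $P$ is self-adjoint and positive semidefinite, and

$$\langle f,(I-P)f\rangle_\omega\ge\mathcal E(f)/(4\Gamma).$$

Let $\Pi$ multiply the value at $v\in B_a$ by $1-\delta_v$ and leave the value at $H$ unchanged.

Suppose that $B_a$ contains a viewing camera. Every $f$ in the range of $\Pi$ vanishes there, so $\|f\|_\omega^2\le2\varrho\,\mathcal E(f)$. The spectrum of $\Pi P\Pi$ then lies in $[0,1-\gamma]$, where $\gamma=1/(8\varrho\Gamma)$.

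Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k=\lceil\sqrt{7/\gamma}\rceil\le9\sqrt{\varrho\Gamma}$, and set

$$x_a(\delta)=\frac{\big\langle\mathbf 1,\ \mathrm{Ch}_k\big(\Pi P\Pi/(1-\gamma)\big)\mathbf 1\big\rangle_\omega}{\mathrm{Ch}_k\big(1/(1-\gamma)\big)}.$$

The denominator is at least $1+k^2\gamma\ge8$. Thus $|x_a|\le1/8$ if $B_a$ contains a viewing camera. Otherwise $\Pi=I$ and $x_a=1$.

The variables of each monomial of $x_a$ lie on a walk of at most $k$ steps in $G_a$. Adding a shortest path to $H$ gives a connected set with at most $10\sqrt{\varrho\Gamma}$ cameras outside $H$. Consequently, a polynomial of degree $r$ in $x_1,\dots,x_\nu$, multiplied by any function of $(\delta_v)_{v\in H}$, belongs to $\mathcal P_t$ with $t=|H|-1+10r\sqrt{\varrho\Gamma}$.

To combine the blocks, put $u_0(x)=x$ and $u_j(x)=x^{j+1}-x^j$ for $j\ge1$. The series $\sum_ju_j(x)$ equals 1 at $x=1$ and 0 for $|x|\le1/8$. In both cases $\sum_j2^j|u_j(x)|\le1$. Define

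$$q=\prod_{v\in H}(1-\delta_v)\sum_{j_1+\dots+j_\nu\le2L}\ \prod_{a=1}^\nu u_{j_a}(x_a).$$

Without the restriction on the indices, this would be exactly the indicator of $\delta=0$. The omitted terms have total absolute value at most

$$2^{-2L}\prod_a\sum_j2^j|u_j(x_a)|\le e^{-L}.$$

Finally, $q(0)=1$, and the degree in the $x_a$ is at most $\nu+2L$. ∎

### C.1 Trees

Let $\mu$ attain $K=K_L$ in (3), and denote the objective by $\Psi$. The set

$$H=\{i_0\}\cup\{v:\mu(\mathcal T_v)\ge1\}$$

is connected, and $|H|-1\le K$. If $H=\mathcal V$, we are done.

For $v\notin H$, let $\mathrm{Anc}(v)$ consist of $v$ and its ancestors outside $H$. Adding mass $s$ at $v$ and multiplying all weights by $L/(L+s)$ keeps the total mass at most $L$. Since $\Psi(\alpha\mu')\ge\sqrt\alpha\,\Psi(\mu')$ for $0\le\alpha\le1$, optimality gives

$$\Psi(\mu+s\mathbf 1_v)\le K\sqrt{1+s/L}.$$

Equality holds at $s=0$. Comparing right derivatives shows that $\mu(\mathcal T_u)>0$ for all $u\in\mathrm{Anc}(v)$, and that

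$$\sum_{u\in\mathrm{Anc}(v)}\mu(\mathcal T_u)^{-1/2}\le K/L.$$

Give the edge from $u\notin H$ to its parent the conductance $\sqrt{\mu(\mathcal T_u)}$. All resistances to $H$ are then at most $K/L$.

The components of $\mathcal V\setminus H$ are subtrees of mass less than 1. Starting from them, merge two blocks whenever their combined mass is at most 1. At the end, at most one block has mass at most $1/2$, so $\nu\le2L+1$. The total conductance of a block $B$ is

$$\sum_{u\in B}\sqrt{\mu(\mathcal T_u)}=\sum_{v\in B}\mu_v\sum_{u\in\mathrm{Anc}(v)}\mu(\mathcal T_u)^{-1/2}\le K/L.$$

Lemma 4 now gives $d(e^{-L})\le K+10(4L+1)K/L\le51K$.

### C.2 General Graphs

Let $J=\lfloor\log_2D\rfloor+1$. Choose

$$\{i_0\}=X_J\subseteq X_{J-1}\subseteq\dots\subseteq X_0=\mathcal V,$$

where $X_j$ is a maximal set with pairwise distances at least $2^j$. Put $N_j=|X_j|-1$ and $Y_j=2^j\min\{N_j,\sqrt{N_jL}\}$.

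We build an auxiliary tree from $i_0$ in stages $j=J-1,\dots,0$. For each $x\in X_j\setminus X_{j+1}$, take a shortest path to $x$ from a nearest point of $X_{j+1}$. By maximality its length is below $2^{j+1}$. Attach a fresh copy of this path to the node representing its starting point, and let its end represent $x$.

The paths added at stage $j$, together with their descendants, form at most $N_j$ disjoint branches. By the Cauchy–Schwarz inequality, the nodes of these paths contribute at most $2Y_j$ to (3).

Apply Section C.1 to the auxiliary tree, and replace each variable by the visibility bit of the camera it copies. Every camera has a copy, so (7) is preserved. Connected sets map to connected sets, so $\ell$ does not increase. Hence

$$d(e^{-L})\le102\sum_{j<J}2^j\min\{N_j,\sqrt{N_jL}\}.\tag{12}$$

Finally, fix $j$ with $N_j>0$. Take all balls with centers in $X_j\setminus\{i_0\}$ and integer radii $0\le s<2^{j-1}$. They omit $i_0$, and balls with different centers are disjoint. The boundary of a ball of radius $s$ lies at distance exactly $s$ from its center. These balls therefore form a moat system.

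Each center has at least $2^{j-1}$ balls. Placing mass $L/N_j$ at each center gives $\Lambda_L\ge Y_j/2$. Substituting into (12) and using $J\le\log_2(2D)$ proves Lemma 3. ∎

## Appendix D. Proof of Theorem 2

Linearize as in Appendix A.1. This gives (9) with $\dot\zeta_i$ on the left. Expand $\zeta(T)$ in its Peano–Baker series.

The $r$-th term is an $r$-fold ordered integral with $r-1$ system matrices and one forcing vector. Its $i$-th component has norm at most $(\kappa T)^r/r!\le(e\kappa T/r)^r$. As a polynomial in $\delta$, that component has no constant term, and each monomial lies in a connected set of at most $r$ cameras containing $i$.

Truncate after $t=\lceil e^2\kappa T\rceil+L+2$ terms. Each $y_i$ changes by at most $\sum_{r>t}e^{-r}\le\varepsilon/e^2$. By (10), the truncated functions $\tilde y_i$ satisfy

$$\Big(\frac1n\sum_i(1-\tilde y_i(\delta))^2\Big)^{1/2}\le1.1\sqrt\varepsilon\qquad\forall\delta\ne0.$$

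The right side is below both $1/\sqrt2$ and $\varepsilon^{1/4}$. The argument of Appendix A.1 therefore gives $D<2t$ and $d(\varepsilon^{1/4})\le3t$. By (8) and Lemma 2, $\Lambda_L\le240t$, which proves the first claim.

For the observer (4), take the prior position as the origin and let the measurements differ from $g_0$ only by translations along one axis. The position estimates along that axis obey

$$\dot{\bar p}_i=\delta_ik_e(p_i-\bar p_i)+k_s\sum_{j\in\mathcal N_i}(\bar p_j-\bar p_i),\qquad\bar p_i(0)=0.$$

First let all cameras see the target, with $(p_i)$ a Laplacian eigenvector for $\lambda_2$. Then $p^*=0$ and $\bar p_i\to k_ep_i/(k_e+k_s\lambda_2)$. So (6) forces

$$k_e\le\frac{k_s\lambda_2\sqrt\varepsilon}{1-\sqrt\varepsilon}.$$

Next let a single camera see the target, at position $s>0$. All estimates remain nonnegative, so their sum grows at rate at most $k_es$. By (6), the sum must be at least $n(1-\sqrt\varepsilon)s$ at time $T$. Hence $k_eT\ge n(1-\sqrt\varepsilon)$. Combining the two inequalities proves the second claim. ∎
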